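\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,hmargin=1.15in,vmargin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{Exa}{Example}[section]
\newtheorem{as}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Init}{\mathcal{I}}

\begin{document}
\title{The Effective Dimension of Differentially Private Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case cost of differential privacy in convex learning grows with the square root of the number of parameters. Several sufficient conditions are known to remove this dependence, mostly for unconstrained problems. In this paper, we identify the quantity that replaces the dimension. To every closed convex set $W$ of good solutions we attach a number $m(W)$, defined through the distance from a Gaussian vector to $W$. Under concentrated differential privacy, the minimax risk over problems whose solution set contains a rotation of $W$ is the classical rate with $m(W)$ in place of the dimension, up to absolute constants. Projected noisy gradient descent attains this rate. We then prove bounds in terms of the Hessian trace for arbitrary convex constraints, which answers a question of Ma, Marinov and Zhang. For ellipsoidal constraints we match these bounds under approximate differential privacy. We also close a gap, left by Arora et al., in the dependence of private least squares on the norm of the solution. The upper bounds rest on one inequality, which shows that the noise added during training costs no more than a random starting point.
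\end{abstract}

\section{Introduction}
In stochastic convex optimization, a learner receives $n$ independent convex loss functions on $\R^d$ and looks for a point with nearly minimal expected loss. When each loss describes a person, the learner is often required to be $(\eps,\delta)$-differentially private \cite{DMNS}. For $G$-Lipschitz losses and a minimizer of norm at most $D$, the classical rate for the excess risk is
\begin{equation}\label{classical}
GD\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{\nu}\Big\},\qquad \nu\asymp \frac{n\eps}{\sqrt{\ln(1/\delta)}},
\end{equation}
see \cite{BST,BFTT,SU}. This rate is trivial once $d\ge\nu^2$. Nevertheless, private gradient methods are used successfully on very large models, and Li et al.\ \cite{Li} asked when private learning does not suffer from the dimension.

The existing answers are sufficient conditions. Unconstrained generalized linear models admit bounds that do not involve $d$ \cite{JT,SSTT,ABGMU}. So do losses whose gradients lie close to a subspace of small dimension \cite{Li,LLL}. For constraint sets, the dimension can often be replaced by a squared Gaussian width \cite{TTZ}. The closest work to ours is by Ma, Marinov and Zhang \cite{MMZ}, who analyzed noisy gradient descent as a Langevin algorithm and replaced the dimension by the trace of an upper bound on the Hessian. Their analysis needs the domain to be all of $\R^d$, and they posed the constrained case as an open problem. The trace cannot be the only parameter there, since the lower bound of \cite{BST} uses linear losses on a ball. One has to determine what a constraint adds to the trace.

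In this paper, we answer these questions through the geometry of the set of good solutions. First, we define an effective dimension $m(W)\in[1,d]$ for a closed convex set $W$. If the nearly optimal feasible points contain a rotation of $W$, then projected noisy gradient descent attains \eqref{classical} with $m(W)$ in place of $d$. For \emph{every} $W$, no algorithm with concentrated differential privacy improves on this by more than an absolute constant. To our knowledge, this is the first such characterization. Secondly, we bound the excess risk on any convex constraint set by the Hessian trace and by the number of directions that the constraint blocks. For ellipsoids, we prove a matching lower bound under $(\eps,\delta)$-privacy. Thirdly, we show that the quadratic dependence on $D$ in the upper bound of \cite{ABGMU} for private least squares is necessary.

The upper bounds come from the regret inequality of gradient descent, applied to a comparator that depends on all the injected noise. The general lower bound combines group privacy with the fact that $W$ occupies an exponentially small part, in terms of $m(W)$, of every centered sphere. The remaining lower bounds use a tracing argument that applies to outputs of arbitrary norm.

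Section \ref{sec:setting} describes the setting and the algorithm, and Section \ref{sec:main} states and discusses the results. The proofs occupy Sections \ref{sec:decomp} to \ref{sec:rates}.

\section{Learning Setting and Noisy Gradient Descent}\label{sec:setting}
Let $K\subseteq\R^d$ be a closed convex set that contains the origin. Let $Q$ be an unknown distribution on convex functions $f:\R^d\to\R$ with $\E|f(0)|<\infty$. The risk and its optimal value are
\[
F(x)=\E_{f\sim Q}f(x),\qquad F^*=\inf_{x\in K}F(x).
\]
An algorithm $M$ is a measurable randomized map. It knows $K$, receives an i.i.d.\ sample $S=(f_1,\dots,f_n)$ from $Q$, and returns $\hat x\in K$. Its excess risk is $\E F(\hat x)-F^*$. The empirical risk is $F_S=\frac1n\sum_i f_i$.

Two samples are neighbors if they differ in one entry. The algorithm is \emph{$(\eps,\delta)$-DP} if $\Pr(M(S)\in E)\le e^\eps\Pr(M(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. It is \emph{$\rho$-zCDP} (zero-concentrated differentially private) if, for all neighbors and all $\beta>1$, the R\'enyi divergence of order $\beta$ between $M(S)$ and $M(S')$ is at most $\rho\beta$. We use the following facts from \cite{BS}.
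\begin{itemize}
\item Adding $\mathcal N(0,s^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. The zCDP parameters add under adaptive composition.
\item A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\item If $M$ is $\rho$-zCDP and $S,S'$ differ in at most $N$ entries, then
\begin{equation}\label{groupz}
\KL(M(S)\,\|\,M(S'))\le\rho N^2 .
\end{equation}
\end{itemize}
For such $S,S'$ and an $(\eps,\delta)$-DP algorithm, iterating the definition gives
\begin{equation}\label{groupa}
\Pr(M(S)\in E)\le e^{\eps N}\big(\Pr(M(S')\in E)+N\delta\big).
\end{equation}

Throughout, $0<\rho\le1$ and $\nu=n\sqrt\rho$. In statements about $(\eps,\delta)$-DP, we always take
\begin{equation}\label{convention}
0<\eps\le1,\qquad 0<\delta\le(100n)^{-2},\qquad \ell=\ln\frac1\delta,\qquad \rho=\frac{\eps^2}{9\ell},\qquad \nu=\frac{n\eps}{3\sqrt\ell}.
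\end{equation}
With these values, $\rho$-zCDP implies $(\eps,\delta)$-DP.

We study \emph{projected noisy gradient descent} for $G$-Lipschitz losses. It has one free parameter $\lambda>0$, and we set
\begin{equation}\label{params}
T=n^2,\qquad \eta=\frac1{\lambda T},\qquad \sigma=\frac{\sqrt2\,G}{\lambda\nu}.
\end{equation}
Let $\nabla f(x)$ denote a fixed measurable choice of subgradient, and let $\xi_1,\dots,\xi_T$ be independent $\mathcal N(0,\sigma^2I/T)$ vectors. Starting from $x_1=0$, the algorithm computes
\begin{equation}\label{Alg}
x_{t+1}=\Pi_K(x_t-\eta s_t+\xi_t),\qquad s_t=\frac1n\sum_{i=1}^n\nabla f_i(x_t),\qquad t=1,\dots,T,
\end{equation}
and returns $\bar x=\frac1T\sum_{t=1}^Tx_t$.

\paragraph{Notation}
We write $g$ for a standard Gaussian vector in $\R^d$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. The projection onto a closed convex set $C$ is $\Pi_C$, and $\dist(x,C)=\|x-\Pi_Cx\|$. The vector of the first $j$ coordinates of $x$ is $x_{[j]}$, and $(t)_+=\max(t,0)$. The letter $c$ denotes positive absolute constants, and $\asymp$ denotes equality up to such constants. If $X$ is an $s$-Lipschitz function of $g$, the Gaussian Poincar\'e and concentration inequalities \cite{BLM} state that
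\begin{equation}\label{gauss}
\Var X\le s^2,\qquad \Pr(X\le \E X-t)\le e^{-t^2/(2s^2)}\quad(t\ge0).
\end{equation}

\section{Minimax Rates for Private Convex Learning}\label{sec:main}
This section lists the assumptions, states the theorems, and compares them with earlier work.

\subsection{Assumptions}
The first assumption is the usual one behind \eqref{classical}.

\begin{as}\label{as:lip}
Every loss is convex and $G$-Lipschitz on $\R^d$.
\end{as}

The second assumption describes the good solutions. Let $W\subset\R^d$ be a nonempty closed convex set with $0\notin W$, and let $\alpha\ge0$.

\begin{as}\label{as:W}
There is an orthogonal matrix $U$ such that $UW\subseteq\{x\in K: F(x)\le F^*+\alpha\}$.
\end{as}

The learner does not know $U$. The assumption sorts problems into classes and excludes none of interest. If $\alpha>0$, $F^*$ is finite and the origin is not already $\alpha$-optimal, then it holds with $W$ equal to the set of $\alpha$-optimal points. With $D=\dist(0,W)$, we define the \emph{effective dimension} of $W$ by
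\begin{equation}\label{defm}
m(W)=\inf\Big\{m\ge1:\ \E\dist^2\Big(\frac{Dg}{\sqrt m},W\Big)\le2D^2\Big\}.
\end{equation}
Thus $D/\sqrt{m(W)}$ is the noise level per coordinate, capped at $D$, at which perturbing the origin doubles its mean squared distance to $W$. Related Gaussian measures of sublevel sets have been used to study training in random subspaces \cite{LFBG}.

\begin{Exa}
If $W$ is an affine subspace of codimension $k$, then $\E\dist^2(sg,W)=D^2+s^2k$, so $m(W)=k$. In particular, a single point has effective dimension $d$. The set
\[
W=\{x: x_1\ge D,\ |x_i|\le a\text{ for }i\ge2\}
\]
contains no line. Still, $\E(|g_1|-t)_+^2\le e^{-t^2/2}$ gives $\E\dist^2(sg,W)\le D^2+s^2+s^2de^{-a^2/(2s^2)}$, and hence $m(W)\le\max\{2,\,2(D/a)^2\ln d\}$.
\end{Exa}

The third assumption is the curvature condition of \cite{MMZ}, written without second derivatives.

\begin{as}\label{as:H}
The risk $F$ is differentiable, and there is a matrix $H\succeq0$ with $\tr H\le\tau$ such that
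\[
F(x+v)\le F(x)+\la\nabla F(x),v\ra+\tfrac12\|v\|_H^2\qquad\text{for all }x,v\in\R^d.
\]
\end{as}

For logistic regression with features in the unit ball, it holds with $\tau=1/4$. The individual losses may be nonsmooth. Our upper bounds use the inequality only at the point $x$ with which the output is compared.

\subsection{Main Results}
We begin with an oracle inequality, from which all our upper bounds follow.

\begin{thm}\label{thm:oracle}
Under Assumption \ref{as:lip}, Algorithm \eqref{Alg} is $\rho$-zCDP for every $\lambda>0$, and
\begin{equation}\label{oracle}
\E F(\bar x)\le\E\min_{u\in K}\Big\{F(u)+\frac\lambda2\|u-\sigma g\|^2\Big\}+\frac{6G^2}{\lambda n}.
\end{equation}
\end{thm}

Without noise, the usual guarantee has $\|u-x_1\|^2$ in place of $\|u-\sigma g\|^2$. So the whole effect of privacy on the bound is to move the starting point to $\sigma g$. In the unconstrained case, this has the following consequences.

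\begin{corollary}\label{cor:free}
Let $K=\R^d$ and $x\in\R^d$. Under Assumption \ref{as:lip},
\begin{equation}\label{sharp}
\E F(\bar x)\le \E F(x+\sigma g)+\frac{\lambda\|x\|^2}2+\frac{6G^2}{\lambda n}.
\end{equation}
If Assumption \ref{as:H} also holds, then
\begin{equation}\label{dof}
\E F(\bar x)\le F(x)+\frac{\lambda\|x\|^2}2+\frac{G^2}{\lambda\nu^2}\tr\big(H(H+\lambda I)^{-1}\big)+\frac{6G^2}{\lambda n}.
\end{equation}
\end{corollary}

Our main theorem shows that \eqref{oracle} gives the optimal rate for every shape of the solution set.

\begin{thm}\label{thm:main}
Let $W\subset\R^d$ be nonempty, closed and convex, with $D=\dist(0,W)>0$ and $m=m(W)$.

\noindent a) Under Assumptions \ref{as:lip} and \ref{as:W}, Algorithm \eqref{Alg} with $\lambda=\frac GD\max\{\frac1{\sqrt n},\frac{\sqrt{2m}}\nu\}$ satisfies
\[
\E F(\bar x)-F^*\le\alpha+GD\Big(\frac7{\sqrt n}+\frac{\sqrt{2m}}{\nu}\Big).
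\]
The constant output $0$ has excess risk at most $\alpha+GD$.

\noindent b) For every $\rho$-zCDP algorithm on $K=\R^d$, there is a distribution satisfying Assumptions \ref{as:lip} and \ref{as:W} with $\alpha=0$ on which
\[
\E F(\hat x)-F^*\ge c\,GD\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt m}{\nu}\Big\}.
\]
\end{thm}

The constant $c$ does not depend on $W$ or on $d$. Solving both bounds for $n$ gives the sample complexity.

\begin{corollary}
Let $0<\alpha\le cGD$, with $c$ small enough. The number of samples that a $\rho$-zCDP algorithm needs to reach excess risk $2\alpha$ on all problems satisfying Assumptions \ref{as:lip} and \ref{as:W} is, up to absolute constants,
\[
\frac{G^2D^2}{\alpha^2}+\frac{GD\sqrt{m(W)}}{\alpha\sqrt\rho}.
\]
\end{corollary}

Consequently, privacy changes the sample complexity of the class by only a constant factor if and only if $m(W)=O(\rho G^2D^2/\alpha^2)$.

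We turn to the problem posed in \cite{MMZ}. From here on, $D>0$ is a bound on the norm of the comparison point. For $x\in K$, let $V_x=\{v: x+v\in K,\ x-v\in K\}$. We say that $K$ \emph{blocks at most $b$ directions at $x$}, where $b>0$, if
\begin{equation}\label{defb}
\E\dist^2\Big(\frac{Dg}{\sqrt b},V_x\Big)\le D^2 .
\end{equation}

\begin{thm}\label{thm:constr}
Under Assumptions \ref{as:lip} and \ref{as:H}, run Algorithm \eqref{Alg} with
\[
\lambda=\max\Big\{\frac G{D\sqrt n},\ \frac{G\sqrt{2b}}{D\nu},\ \Big(\frac{\tau G^2}{D^2\nu^2}\Big)^{1/3}\Big\}.
\]
For every $x\in K$ with $\|x\|\le D$ at which $K$ blocks at most $b$ directions,
\begin{equation}\label{constr}
\E F(\bar x)-F(x)\le\frac{7GD}{\sqrt n}+\frac{GD\sqrt{2b}}{\nu}+2\Big(\frac{\tau G^2D^4}{\nu^2}\Big)^{1/3}.
\end{equation}
Condition \eqref{defb} holds in each of the following cases.

\noindent a) $K=\{y: By\in C\}$, where $C$ is closed and convex and $B$ is a matrix of rank at most $b$.

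\noindent b) $K$ is an intersection of $N$ halfspaces whose boundaries are at distance at least $s$ from $x$, and $b=\max\{2,\,2(D/s)^2\ln(4N)\}$.

\noindent c) $K=\{y:\|y\|_A\le1\}$ with $D^2\|A\|\le1/4$, and $b=\max\{2,\,8D^2\tr A\}$.
\end{thm}

Case a) allows the constraints to be active at $x$. Case c) covers every ellipsoid or elliptic cylinder that is centered at the origin and contains the ball of radius $2D$, including $K=\R^d$. In that case, every term of \eqref{constr} is needed until the classical rate takes over.

\begin{thm}\label{thm:ellipsoid}
Let $K=\{y:\|y\|_A\le1\}$ with $A\succeq0$ and $D^2\|A\|\le1/4$, and let $\tau\ge G/D$. Under \eqref{convention}, put
\[
m_*=\min\big\{d,\ D^2\tr A+(\tau D\nu/G)^{2/3}\big\},
\]
and suppose that $m_*\ge2^{16}\ell$. Consider the distributions that satisfy Assumptions \ref{as:lip} and \ref{as:H} and whose risk has a minimizer over $K$ of norm at most $D$. Over this class, the minimax excess risk of $(\eps,\delta)$-DP algorithms is
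\[
\asymp\ GD\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt{m_*}}{\nu}\Big\}.
\]
\end{thm}

For a ball of radius $R\ge2D$, we have $D^2\tr A=dD^2/R^2$. A rate that does not depend on the dimension therefore requires outputs whose norm may grow like $\sqrt d$. This is so even though the hard problems have a global minimizer of norm at most $D$.

Our last result concerns least squares with bounded data, where the Hessian trace is at most $2$ but the losses are not Lipschitz. For smooth nonnegative generalized linear losses, Arora et al.\ \cite{ABGMU} proved, up to logarithms, that the cost of privacy lies between
\[
\min\Big\{\frac{D^{4/3}}{(n\eps)^{2/3}},\ \frac{D\sqrt d}{n\eps}\Big\}\qquad\text{and}\qquad \min\Big\{\frac{D^2}{(n\eps)^{2/3}},\ \frac{D^2\sqrt d}{n\eps}\Big\},
\]
in the range where these are below the trivial bound. The second expression is the correct one.

\begin{thm}\label{thm:ls}
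Under \eqref{convention}, let $D\ge3$ and $\min\{d,\nu^{2/3}\}\ge2^{16}\ell$. Consider the losses $f(x)=(\la\phi,x\ra-y)^2$ with $\|\phi\|\le1$ and $|y|\le1$, on $K=\R^d$. For every $(\eps,\delta)$-DP algorithm, there is a distribution of $(\phi,y)$ whose risk has a minimizer of norm at most $D$ and on which
\[
\E F(\hat x)-F^*\ge c\min\Big\{1,\ \frac{D^2}{\nu^{2/3}},\ \frac{D^2\sqrt d}{\nu}\Big\}.
\]
\end{thm}

\paragraph{Discussions}
The analysis in \cite{MMZ} compares the iterates with a distribution $p$, at a penalty of the form $\lambda\sigma^2\KL(p\,\|\,\mathcal N(0,\sigma^2I))$. After tuning, it yields the last term of \eqref{constr} for $K=\R^d$ up to logarithms, so we do not claim that unconstrained upper bound as new. In the same language, the penalty in \eqref{oracle} is $\frac\lambda2\mathcal W_2^2(p,\mathcal N(0,\sigma^2I))$, where $\mathcal W_2$ is the Wasserstein distance. By Talagrand's inequality \cite{Tal}, this penalty is never larger. It also stays finite when $p$ is carried by a face of $K$ or by a single point, which is what permits constraints and arbitrary sets $W$. In \eqref{dof}, it replaces the log-determinant of \cite{MMZ} by the smaller quantity $\tr(H(H+\lambda I)^{-1})$.

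The minimization in \eqref{oracle} is the one carried out by objective perturbation \cite{CMS}. Absorbing the noise into the comparison point is an idea that goes back to the analysis of perturbation methods for linear models \cite{JT}. The privacy proof for objective perturbation needs conditions on the Hessian of each loss. Theorem \ref{thm:oracle} obtains the bound for all convex Lipschitz losses.

Some questions remain. Theorem \ref{thm:main} b) is proved for zCDP, and we do not know the optimal rate for a general $W$ under $(\eps,\delta)$-DP. The same theorem treats the orientation of $W$ as unknown. A constraint set is known to the learner, and \eqref{constr} can be loose for sets outside the scope of Theorem \ref{thm:ellipsoid}, such as those of small Gaussian width \cite{TTZ}. Finally, our choices of $\lambda$ use the parameters of the class, and we have optimized neither the constants nor the number $n^3$ of subgradient evaluations.

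\section{Error Decomposition}\label{sec:decomp}
In this section we prove Theorem \ref{thm:oracle}. Call a measurable map $u:\R^d\to K$ a \emph{comparator} if $\E\|u(\sigma g)\|^2<\infty$, and define its \emph{initial error} as
\[
\Init(u)=\E\Big[F(u(\sigma g))+\frac\lambda2\|u(\sigma g)-\sigma g\|^2\Big].
\]
We split the risk of the output into three parts:
\begin{equation}\label{decomp}
\E F(\bar x)=\Init(u)+\big(\E F_S(\bar x)-\Init(u)\big)+\E\big[F(\bar x)-F_S(\bar x)\big].
\end{equation}
The second part is an optimization error and the third is a sample error. Neither of the following bounds involves the dimension or the noise level.

\begin{pro}\label{pro:opt}
Under Assumption \ref{as:lip}, every comparator satisfies $\E F_S(\bar x)-\Init(u)\le G^2/(2\lambda T)$.
\end{pro}

\begin{proof}
We start from the regret inequality of \cite{Zin}. Projections are nonexpansive, so for every $v\in K$,
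\begin{align*}
\|x_{t+1}-v\|^2\le{}&\|x_t-v\|^2-2\eta\la s_t,x_t-v\ra+\eta^2G^2\\
&+2\la\xi_t,x_t-\eta s_t\ra-2\la\xi_t,v\ra+\|\xi_t\|^2 .
\end{align*}
By convexity, $\sum_t\la s_t,x_t-v\ra\ge T(F_S(\bar x)-F_S(v))$. Put $Z=\sum_t\xi_t$. We sum over $t$ and use $\|v\|^2-2\la Z,v\ra=\|v-Z\|^2-\|Z\|^2$, which gives
\begin{equation}\label{pathwise}
2\eta T\big(F_S(\bar x)-F_S(v)\big)\le\|v-Z\|^2+\eta^2TG^2+Y,
\end{equation}
where
\[
Y=2\sum_t\la\xi_t,x_t-\eta s_t\ra+\sum_t\|\xi_t\|^2-\|Z\|^2 .
\]
The variable $Y$ does not depend on $v$. Each $\xi_t$ is centered and independent of $(x_t,s_t)$, and $\E\|Z\|^2=\sum_t\E\|\xi_t\|^2$. Hence $\E Y=0$.

Inequality \eqref{pathwise} holds for every outcome and for all $v\in K$ at once. We may therefore take $v=u(Z)$, although this point depends on the noise of all steps. The vector $Z$ has the law of $\sigma g$ and is independent of $S$, so $\E F_S(u(Z))=\E F(u(Z))$. Taking expectations in \eqref{pathwise} and dividing by $2\eta T=2/\lambda$ gives the claim.
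\end{proof}

\begin{lemma}\label{lem:stab}
Under Assumption \ref{as:lip}, $\E[F(\bar x)-F_S(\bar x)]\le5G^2/(\lambda n)$.
\end{lemma}

This is the stability bound of \cite{BFGT} for our parameters. Its short proof is recalled in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Given $x_t$, the vector $x_t-\eta s_t$ has sensitivity at most $2\eta G/n$. By composition and \eqref{params}, the zCDP parameter of the whole run is
\[
T\cdot\frac{(2\eta G/n)^2}{2\sigma^2/T}=\frac{2G^2}{\lambda^2n^2\sigma^2}=\rho .
\]
By \eqref{decomp}, Proposition \ref{pro:opt} and Lemma \ref{lem:stab}, every comparator satisfies
\begin{equation}\label{total}
\E F(\bar x)\le\Init(u)+\frac{6G^2}{\lambda n}.
\end{equation}
The minimizer in \eqref{oracle} is a proximal map evaluated at $\sigma g$. This map is $1$-Lipschitz and hence a comparator, which proves \eqref{oracle}.
\end{proof}

\section{Estimating Initial Error}\label{sec:initial}
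We now choose comparators for the different assumptions. The following observation is used several times.

\begin{lemma}\label{lem:phi}
For a nonempty closed convex set $C$, the function $\varphi_C(s)=(\E\dist^2(sg,C))^{1/2}$ is convex, continuous and nondecreasing on $[0,\infty)$. The infimum in \eqref{defm} is attained, and $m(W)\le d$. If $m(W)>1$, then $\varphi_W(D/\sqrt{m(W)})=\sqrt2D$.
\end{lemma}

\begin{proof}
For each $g$, the function $s\mapsto\dist(sg,C)$ is nonnegative and convex on $\R$. By Minkowski's inequality, $\varphi_C$ is convex on $\R$. It is also finite and even, so it is continuous and nondecreasing on $[0,\infty)$. Comparing with the point $\Pi_W0$ gives $\varphi_W(s)^2\le D^2+s^2d$, whence $m(W)\le d$. The other claims follow from continuity.
\end{proof}

\begin{pro}\label{pro:init}
a) Under Assumption \ref{as:W}, with $D=\dist(0,W)$ and $\sigma\le D/\sqrt{m(W)}$, some comparator satisfies
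\[
\Init(u)\le F^*+\alpha+\lambda D^2 .
\]
b) Under Assumption \ref{as:H}, let $x\in K$ satisfy $\|x\|\le D$ and \eqref{defb}, and let $\sigma\le D/\sqrt b$. Then some comparator satisfies
\[
\Init(u)\le F(x)+\frac{\tau\sigma^2}2+\lambda D^2 .
\]
c) Under Assumption \ref{as:H} with $K=\R^d$, for every $x$ some comparator satisfies
\[
\Init(u)\le F(x)+\frac{\lambda\|x\|^2}2+\frac{\lambda\sigma^2}2\tr\big(H(H+\lambda I)^{-1}\big).
\]
\end{pro}

\begin{proof}
a) Take $u=\Pi_{UW}$. Its values are feasible and have risk at most $F^*+\alpha$. By rotation invariance and Lemma \ref{lem:phi}, $\E\|u(\sigma g)-\sigma g\|^2=\varphi_W(\sigma)^2\le2D^2$.

b) The set $V_x$ is closed, convex and symmetric. Take $u(\sigma g)=x+v$ with $v=\Pi_{V_x}(\sigma g)$. Since $v$ is an odd function of $g$, we have $\E v=0$. For each unit vector $e$, the variable $\la e,v\ra$ is $\sigma$-Lipschitz in $g$, so $\E\la e,v\ra^2\le\sigma^2$ by \eqref{gauss}. Summing over an eigenbasis of $H$ gives $\E\|v\|_H^2\le\tau\sigma^2$. Assumption \ref{as:H} then yields $\E F(x+v)\le F(x)+\tau\sigma^2/2$. Finally, $v-\sigma g$ is centered, so
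\[
\E\|x+v-\sigma g\|^2=\|x\|^2+\varphi_{V_x}(\sigma)^2\le2D^2 .
\]

c) Take $u(z)=x+\lambda(H+\lambda I)^{-1}z$. The terms that are linear in $g$ have mean zero. An eigenvalue $\gamma$ of $H$ contributes at most
\[
\frac{\sigma^2}2\cdot\frac{\gamma\lambda^2+\lambda\gamma^2}{(\gamma+\lambda)^2}=\frac{\lambda\sigma^2}2\cdot\frac\gamma{\gamma+\lambda}
\]
to the quadratic terms. Summing over the eigenvalues finishes the proof.
\end{proof}

To verify \eqref{defb}, it is enough to estimate a probability.

\begin{lemma}\label{lem:half}
If $b\ge2$ and $\Pr(Dg/\sqrt b\in V_x)\ge1/2$, then \eqref{defb} holds.
\end{lemma}

\begin{proof}
The variable $X=\dist(Dg/\sqrt b,V_x)$ vanishes with probability at least $1/2$. The Cauchy--Schwarz inequality gives $(\E X)^2\le\E X^2/2$. By \eqref{gauss}, $\E X^2\le2\Var X\le2D^2/b\le D^2$.
\end{proof}

\section{Bounding the Accuracy of Private Algorithms}\label{sec:lower}
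This section supplies the tools for the lower bounds. The first one says that a point chosen without knowledge of the orientation is unlikely to come close to $W$, whatever its norm.

\begin{lemma}\label{lem:sphere}
Let $\dist(0,W)=1$ and $m=m(W)$. Let $\omega$ be uniform on the unit sphere, and let $r\ge0$. Then $p=\Pr(\dist(r\omega,W)\le1/2)$ is at most $1/2$. If $m\ge100$, then also $p\le2e^{-m/25}$.
\end{lemma}

\begin{proof}
We may assume $r>0$. The vector $x_0=\Pi_W0$ has unit norm, and $W\subseteq\{y:\la x_0,y\ra\ge1\}$. The event in question thus implies $\la x_0,r\omega\ra\ge1/2$, and symmetry gives $p\le1/2$.

Let $m\ge100$ and $s=r/\sqrt{2d}$. Suppose first that $s\sqrt m\le1$. The bound $\Pr(\la x_0,\omega\ra\ge t)\le e^{-dt^2/2}$ for spherical caps \cite{Ball} gives
\[
p\le e^{-d/(8r^2)}=e^{-1/(16s^2)}\le e^{-m/16}.
\]

Suppose next that $s\sqrt m>1$. By Lemma \ref{lem:phi}, $\varphi_W$ is convex with $\varphi_W(0)=1$ and $\varphi_W(1/\sqrt m)=\sqrt2$. Hence $\varphi_W(s)\ge1+0.4\,s\sqrt m$. The variable $X=\dist(sg,W)$ is $s$-Lipschitz in $g$, so \eqref{gauss} gives
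\[
\E X\ge\varphi_W(s)-s\ge1+0.3\,s\sqrt m,\qquad \Pr(X\le1)\le e^{-0.045m}\le e^{-m/25}.
\]
Write $g=\|g\|\omega$, with $\|g\|$ independent of $\omega$. By Markov's inequality, $\|sg\|\le r$ with probability at least $1/2$. In that case $sg$ lies on the segment from $0$ to $r\omega$. If also $\dist(r\omega,W)\le1/2$, then convexity of the distance gives $X\le1$. Therefore $p/2\le\Pr(X\le1)$.
\end{proof}

We combine this lemma with group privacy, in the manner of the packing arguments of \cite{BS}.

\begin{pro}\label{pro:rot}
Let $\dist(0,W)=1$, $m=m(W)$ and $q=\min\{1,\sqrt m/(1600\nu)\}$. Draw $U$ from the Haar measure on the orthogonal group. Given $U$, let each of the $n$ losses independently equal $\dist(\cdot,UW)$ with probability $q$ and zero otherwise. Then the output of any $\rho$-zCDP algorithm satisfies
\[
\Pr\big(\dist(\hat x,UW)>1/2\big)\ge1/4 .
\]
\end{pro}

\begin{proof}
Let $\hat x_0$ be the output on the sample whose losses are all zero. It is independent of $U$. Let $N\sim\mathrm{Bin}(n,q)$ count the nonzero losses. By convexity of the divergence, \eqref{groupz}, $\rho\le1$ and $m\ge1$,
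\begin{equation}\label{klup}
\KL\big((U,\hat x)\,\|\,(U,\hat x_0)\big)\le\rho\,\E N^2\le(q\nu)^2+q\nu<\frac m{800}.
\end{equation}
Let $p_1$ and $p_0$ be the probabilities that $\hat x$ and $\hat x_0$, respectively, lie within distance $1/2$ of $UW$. Given $\hat x_0$, the vector $U^\top\hat x_0$ is uniform on a centered sphere. Hence $p_0$ obeys the bounds of Lemma \ref{lem:sphere}.

Suppose that $p_1\ge3/4$. If $m<100$, Pinsker's inequality shows that the divergence in \eqref{klup} is at least $2(p_1-p_0)^2\ge1/8>m/800$. If $m\ge100$, the data processing inequality shows that it is at least
\[
p_1\ln\frac1{p_0}-\ln2\ge\frac34\Big(\frac m{25}-\ln2\Big)-\ln2\ge\frac m{100}.
\]
Both cases contradict \eqref{klup}.
\end{proof}

Under $(\eps,\delta)$-DP, a record that is repeated often enough can be released exactly, so the preceding construction does not suffice. We use a tracing argument instead. Such arguments are due to \cite{BUV,DSSUV}, and the use of repeated records to gain the factor $\sqrt\ell$ is due to \cite{SU}. The version below has weighted coordinates and places no bound on the output.

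Let $p_1,\dots,p_d\ge0$ sum to one, and let $P=\operatorname{diag}(p_1,\dots,p_d)$. Let $q\in(0,1]$ and $k=\lceil8nq\eps/\ell\rceil$. By \eqref{convention}, we have $\ell\ge9$ and $k\le n$. Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw independent signs $z_{is}$ with mean $\theta_s$, for $i\le k$ and $s\le d$. Put
\begin{equation}\label{atoms}
a_i=(\sqrt{p_s}\,z_{is})_{s\le d},\qquad \bar a=\frac1k\sum_{i=1}^ka_i,\qquad \mu=(\sqrt{p_s}\,\theta_s)_{s\le d}.
\end{equation}
Then $\|a_i\|=1$ and $\|\mu\|\le1$. Finally, draw $n$ independent indices, each equal to $0$ with probability $1-q$ and to each of $1,\dots,k$ with probability $q/k$. The sample consists of the vectors $a_i$ with these indices, where $a_0=0$.

\begin{pro}\label{pro:trace}
Under \eqref{convention}, suppose that for some $\kappa\ge2^{14}\ell$ we have $\max_sp_s\le1/\kappa$ and $q\le\sqrt\kappa/(2^{10}\nu)$. Let $\hat x\in\R^d$ be the output of an $(\eps,\delta)$-DP algorithm on this sample. With probability at least $0.9$, both of the following hold:
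\begin{align}
|\la a_i,\mu\ra-1/3|&\le1/12\qquad\text{for all }1\le i\le k,\label{margin}\\
\la\hat x,\bar a\ra&\le\frac{\sqrt\kappa}{16}\,\|\hat x\|_P.\label{corr}
\end{align}
\end{pro}

\begin{proof}
The variable $\la a_i,\mu\ra=\sum_sp_sz_{is}\theta_s$ has mean $1/3$, and its terms are independent with values in $[-p_s,p_s]$. Moreover, $\sum_sp_s^2\le1/\kappa$. By Hoeffding's inequality, \eqref{margin} fails with probability at most $2ke^{-\kappa/288}\le2n\delta<0.001$.

Next, let $E_i=\{x:\la x,a_i-\mu\ra>\sqrt{2\ell}\,\|x\|_P\}$. Let $N_i\sim\mathrm{Bin}(n,q/k)$ count the indices equal to $i$, and let $\hat x^{(i)}$ be the output when these entries are replaced by $0$. Given $\theta$ and the indices, $\hat x^{(i)}$ is independent of $a_i$. Hoeffding's inequality therefore bounds the conditional probability of $\hat x^{(i)}\in E_i$ by $e^{-\ell}=\delta$. We apply \eqref{groupa} with $\theta$, the signs and the indices fixed, and then average. This gives
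\[
\Pr(\hat x\in E_i)\le\delta\,\E\big[(1+N_i)e^{\eps N_i}\big].
\]
Since $e^\eps-1\le2\eps$ and $2\eps nq/k\le\ell/4$,
\begin{align*}
\E e^{\eps N_i}&=\big(1+(e^\eps-1)q/k\big)^n\le e^{\ell/4},\\
\E\big[N_ie^{\eps N_i}\big]&=\frac{nq}k\,e^\eps\big(1+(e^\eps-1)q/k\big)^{n-1}\le\frac{3n}k\,e^{\ell/4}.
\end{align*}
So $\hat x$ lies in some $E_i$ with probability at most $4n\delta^{3/4}\le0.004$. Outside this event, averaging over $i$ gives
\begin{equation}\label{tr1}
\la\hat x,\bar a-\mu\ra\le\sqrt{2\ell}\,\|\hat x\|_P .
\end{equation}

Now condition on the signs and on $\hat x$. The output is independent of $\theta$ given the signs. So the variables $(1+\theta_s)/2$ are conditionally independent with laws $\mathrm{Beta}(1+k_s,1+k-k_s)$, where $k_s$ counts the positive signs in coordinate $s$. It follows that $\mu$ has conditional mean $k\bar a/(k+2)$, and that each $\theta_s$ has conditional variance at most $1/(k+3)\le1/4$. By Chebyshev's inequality, with probability at least $1-1/36$,
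\begin{equation}\label{tr2}
\Big\la\hat x,\mu-\frac k{k+2}\,\bar a\Big\ra\le3\|\hat x\|_P\le\sqrt\ell\,\|\hat x\|_P .
\end{equation}
The sum of \eqref{tr1} and \eqref{tr2} gives $\frac2{k+2}\la\hat x,\bar a\ra\le\frac52\sqrt\ell\,\|\hat x\|_P$. Since $k+2\le8nq\eps/\ell+3$ and $n\eps=3\nu\sqrt\ell$,
\[
\la\hat x,\bar a\ra\le(30q\nu+4\sqrt\ell)\|\hat x\|_P\le\Big(\frac{30}{1024}+\frac1{32}\Big)\sqrt\kappa\,\|\hat x\|_P .
\]
This implies \eqref{corr}. The three failure probabilities add up to less than $0.1$.
\end{proof}

The statistical term will come from the standard two-point test.

\begin{lemma}\label{lem:coin}
Let $L=1/(8\sqrt n)$. Under $\Pr_\pm$, let $z_1,\dots,z_n$ be independent signs with mean $\pm2L$. Every randomized real statistic $t$ satisfies $\max\{\Pr_+(t\le0),\Pr_-(t\ge0)\}\ge1/4$.
\end{lemma}

\begin{proof}
The divergence between the two laws of the sample is $2nL\ln\frac{1+2L}{1-2L}\le\frac{8nL^2}{1-2L}\le\frac16$. By Pinsker's inequality, their total variation distance is below $1/2$. So the two probabilities add up to at least $1/2$.
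\end{proof}

\section{Deriving Minimax Rates}\label{sec:rates}
We now combine the estimates of the last three sections. In the lower bounds of the first two cases, we normalize $G=D=1$ by replacing $f(x)$ with $f(Dx)/(GD)$. This leaves $m(W)$ unchanged, and it replaces $\tau$ with $\tau D/G$ and $A$ with $D^2A$.

\subsection{Case 1: general solution sets}

\begin{proof}[Proof of Corollary \ref{cor:free}]
For \eqref{sharp}, use \eqref{total} with $u(z)=x+z$. For \eqref{dof}, use \eqref{total}, Proposition \ref{pro:init} c) and the identity $\lambda\sigma^2/2=G^2/(\lambda\nu^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
a) The choice of $\lambda$ ensures that $\sigma\le D/\sqrt m$, that $6G^2/(\lambda n)\le6GD/\sqrt n$, and that $\lambda D^2\le GD(1/\sqrt n+\sqrt{2m}/\nu)$. The bound follows from \eqref{total} and Proposition \ref{pro:init} a). The claim about the output $0$ holds because $F$ is $G$-Lipschitz.

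b) For each $U$, the distribution in Proposition \ref{pro:rot} has risk $F=q\dist(\cdot,UW)$. It satisfies Assumptions \ref{as:lip} and \ref{as:W} with $\alpha=0$. By that proposition, the excess risk averaged over $U$ is at least $q/8$. Hence some $U$ has excess risk at least
\[
\frac18\min\Big\{1,\ \frac{\sqrt m}{1600\nu}\Big\}.
\]

For the statistical term, let $x_0=\Pi_W0$ and $t=\la x_0,x\ra$. With $z$ as in Lemma \ref{lem:coin}, consider the convex $1$-Lipschitz losses
\[
f_z(x)=L(|t|-1)_+-zt/2 .
\]
The two risks are $F_\pm=L(|t|-1)_+\mp Lt$. The minimum of $F_\pm$ is $-L$, and it is attained on the halfspace $\{\pm t\ge1\}$, which contains $\pm W$. So Assumption \ref{as:W} holds with $U=\pm I$ and $\alpha=0$. Also, $F_\pm\ge0$ when $\pm t\le0$. By Lemma \ref{lem:coin}, one of the two problems has excess risk at least $L/4=1/(32\sqrt n)$. The larger of the two lower bounds gives the claim.
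\end{proof}

\subsection{Case 2: bounded Hessian trace with constraints}

\begin{proof}[Proof of Theorem \ref{thm:constr}]
The three terms in the definition of $\lambda$ ensure, in this order, that
\[
\frac{6G^2}{\lambda n}\le\frac{6GD}{\sqrt n},\qquad \sigma\le\frac D{\sqrt b},\qquad \frac{\tau\sigma^2}2=\frac{\tau G^2}{\lambda^2\nu^2}\le\Big(\frac{\tau G^2D^4}{\nu^2}\Big)^{1/3}.
\]
We apply \eqref{total} and Proposition \ref{pro:init} b), and bound the maximum in $\lambda D^2$ by a sum. This proves \eqref{constr}.

It remains to check \eqref{defb}. In case a), $V_x$ contains the kernel of $B$, which has codimension at most $b$, and \eqref{defb} follows. In case b), $V_x$ contains every $v$ whose inner products with the $N$ unit normals are at most $s$ in absolute value. So $Dg/\sqrt b\notin V_x$ with probability at most $2Ne^{-bs^2/(2D^2)}\le1/2$. In case c), we have $\|x\|_A\le1/2$, so $V_x$ contains $\{v:\|v\|_A\le1/2\}$. By Markov's inequality, $Dg/\sqrt b\notin V_x$ with probability at most $4D^2\tr A/b\le1/2$. Lemma \ref{lem:half} applies in both of these cases.
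\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}]
We first prove the upper bound. The output $0$ has excess risk at most $GD$. If $m_*<d$, we use Theorem \ref{thm:constr} c) and the fact that $m_*\ge1$. If $m_*=d$, we take $\lambda=\frac GD\max\{\frac1{\sqrt n},\frac{\sqrt{2d}}\nu\}$ and let $u$ be constant and equal to the minimizer. Then $\Init(u)\le F^*+\frac\lambda2(D^2+\sigma^2d)\le F^*+\lambda D^2$, and \eqref{total} gives the bound.

For the lower bound, we have $G=D=1$ and $\tau\ge1$, and we may assume that $A$ is diagonal. Let $h(s)=s^2/2$ for $0\le s\le1/2$ and $h(s)=s/2-1/8$ for $s\ge1/2$. For a closed convex set $C$,
\[
h(\dist(x,C))=\min_y\Big\{\tfrac12\dist(y,C)+\tfrac12\|x-y\|^2\Big\}
\]
is a Moreau envelope. It is therefore convex and $\frac12$-Lipschitz, and its gradient is $1$-Lipschitz. Put
\[
j=\big\lfloor\min\{d,(\tau\nu)^{2/3}\}\big\rfloor,\qquad \kappa=\max\{\tr A,j\},\qquad q=\min\Big\{\frac12,\ \frac{\sqrt\kappa}{2^{10}\nu}\Big\}.
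\]
Since $m_*\le2\kappa+1$, we have $\kappa\ge m_*/4\ge2^{14}\ell$. We choose the weights $P$ and a penalty $\Psi$ as follows.
\begin{itemize}
\item If $\tr A\ge j$, then $P=A/\tr A$ and $\Psi=0$.
\item Otherwise, $P$ is uniform on the first $j$ coordinates and $\Psi(x)=q\,h\big((\|x_{[j]}\|-1)_+\big)$.
\end{itemize}
In both cases $\max_sp_s\le1/\kappa$. Moreover, every $x\in K$ satisfies
\begin{equation}\label{dicho}
\|x\|_P\le2/\sqrt\kappa\qquad\text{or}\qquad\Psi(x)\ge3q/8 .
\end{equation}

Take the sample of Proposition \ref{pro:trace}. Replace each zero entry by the loss $\Psi$, and each unit vector $a$ by the loss $\Psi+h((1/4-\la a,\cdot\ra)_+)$. This replacement acts on each entry separately, so its composition with a private learner is private. The losses are convex and $1$-Lipschitz. Given $a_1,\dots,a_k$, they are i.i.d.\ with risk
\[
F(x)=\Psi(x)+\frac qk\sum_{i=1}^kh\big((1/4-\la a_i,x\ra)_+\big).
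\]
Let $H=\frac qk\sum_ia_ia_i^\top$, and in the second case add $q$ times the projection onto the first $j$ coordinates. The quadratic upper bound in Assumption \ref{as:H} holds with this matrix, and
\[
\tr H\le q+qj\le\frac12+\frac{j\sqrt\kappa}{2^{10}\nu}\le\frac12+\frac\tau{2^{10}}\le\tau
\]
in the second case, where $\kappa=j$. In the first case, $\tr H=q\le\tau$.

On the event \eqref{margin}, we have $F(\mu)=0=F^*$ and $\|\mu\|\le1$, so the distribution belongs to the class. Suppose that \eqref{corr} holds as well. By \eqref{dicho}, either $\Psi(\hat x)\ge3q/8$ or $\la\hat x,\bar a\ra\le1/8$. In the latter case, Jensen's inequality gives $F(\hat x)\ge q\,h(1/8)=q/128$. Thus, with probability at least $0.9$, the distribution is in the class and $F(\hat x)-F^*\ge q/128$. Since $F(\hat x)-F^*$ is never negative, some distribution in the class has excess risk at least
\[
0.9\,q/128\ge c\min\{1,\sqrt{m_*}/\nu\}.
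\]

For the statistical term, take $f_z(x)=4L\,h(|x_1|)-zx_1/2$ with $z$ as in Lemma \ref{lem:coin}. These losses are convex and $1$-Lipschitz, and Assumption \ref{as:H} holds with $\tr H=4L\le\tau$. The risks $F_\pm=4L\,h(|x_1|)\mp Lx_1$ have minimum $-L/8$, attained at $(\pm1/4,0,\dots,0)\in K$. They are nonnegative when $\pm x_1\le0$. So one of them has excess risk at least $L/32$. Combining the two lower bounds finishes the proof.
\end{proof}

\subsection{Case 3: least squares}
The idea is to use frequent examples to hold one coordinate of the predictor near a large value $B$. In the rare examples, this coordinate then acts as a label of size $B$, although all actual labels are bounded by one.

\begin{proof}[Proof of Theorem \ref{thm:ls}]
Write $x=(w_0,w)\in\R\times\R^{d-1}$, and put
\[
B=\frac D3\ge1,\qquad j=\big\lfloor\min\{d-1,\nu^{2/3}\}\big\rfloor,\qquad q=\min\Big\{\frac12,\ \frac1{B^2},\ \frac{\sqrt j}{2^{10}\nu}\Big\}.
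\]
Then $j\ge\frac12\min\{d,\nu^{2/3}\}\ge2^{14}\ell$ and $qj\le1$. Draw the vectors \eqref{atoms} in $\R^{d-1}$, with $P$ uniform on the first $j$ coordinates and $\kappa=j$. Let the example $(\phi,y)$ have the following distribution, where $e_s$ is the $s$-th coordinate vector:
\[
\begin{array}{lll}
\phi=(1/B,\,0),& y=1,&\text{with probability }1/3;\\[2pt]
\phi=(0,\,e_s),& y=0,&\text{with probability }q/512\text{ for each }s\le j;\\[2pt]
\phi=(1/3,\,-a_i)/\sqrt2,& y=0,&\text{with probability }q/k\text{ for each }1\le i\le k;\\[2pt]
\phi=0,& y=0,&\text{with the remaining probability.}
\end{array}
\]
Such a sample is obtained from the one in Proposition \ref{pro:trace} by a randomized map that acts independently on each entry. Unit vectors become examples of the third kind, and zero entries become examples of the other three kinds. So the proposition applies to the component $\hat w$ of the output. The risk is
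\[
F(w_0,w)=\frac13\Big(\frac{w_0}B-1\Big)^2+\frac q{512}\|w_{[j]}\|^2+\frac q{2k}\sum_{i=1}^k\Big(\frac{w_0}3-\la a_i,w\ra\Big)^2 .
\]
Consider a point with $F(w_0,w)<qB^2/128$. Using $qB^2\le1$ for the first term and Jensen's inequality for the third, we find that
\begin{equation}\label{lsgood}
|w_0-B|<B/4,\qquad\|w_{[j]}\|<2B,\qquad |w_0/3-\la\bar a,w\ra|<B/8 .
\end{equation}
Consequently, $\la\bar a,w\ra>B/8>\|w_{[j]}\|/16=\sqrt\kappa\,\|w\|_P/16$. So on the event \eqref{corr}, the output has risk at least $qB^2/128$.

On the event \eqref{margin},
\[
F^*\le F(B,B\mu)\le qB^2\Big(\frac1{512}+\frac1{288}\Big)\le\frac{qB^2}{128}-\frac{qB^2}{420}.
\]
In particular, every minimizer satisfies \eqref{lsgood}. The minimizer whose unused coordinates vanish has norm at most $B\sqrt{25/16+4}<D$. Both events hold together with probability at least $0.9$. As in the previous proof, some admissible distribution has excess risk at least
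\[
0.9\,qB^2/420\ge c\min\{1,D^2\sqrt j/\nu\}.
\]
The lower bound on $j$ gives the stated inequality.
\end{proof}

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:stab}]
Run \eqref{Alg} with the same noise on two neighboring samples. Denote the iterates by $x_t,x_t'$ and the averaged subgradients by $s_t,s_t'$, and let $\Delta_t=\|x_t-x_t'\|$. Subgradients of the $n-1$ common losses are monotone, so $\la s_t-s_t',x_t-x_t'\ra\ge-2G\Delta_t/n$. Since the projection is nonexpansive and the noise cancels,
\[
\Delta_{t+1}^2\le\Delta_t^2+\frac{4\eta G\Delta_t}n+4\eta^2G^2 .
\]
Let $\Delta=\max_{t\le T}\Delta_t$ and $a=G/(\lambda n)$. Summing over $t$ and using \eqref{params} gives $\Delta^2\le4a\Delta+4a^2$, so $\Delta\le5a$. The two outputs are therefore within distance $5a$.

We conclude by the usual exchange argument \cite{BE}. Let $\bar x^{(i)}$ be the output when $f_i$ is replaced by an independent copy. Then $\E f_i(\bar x^{(i)})=\E F(\bar x)$, and so
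\[
\E[F(\bar x)-F_S(\bar x)]=\frac1n\sum_{i=1}^n\E\big[f_i(\bar x^{(i)})-f_i(\bar x)\big]\le5Ga .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABGMU} R. Arora, R. Bassily, C. Guzm\'an, M. Menart, and E. Ullah. Differentially private generalized linear models revisited. In \emph{NeurIPS}, 2022.
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem{BFGT} R. Bassily, V. Feldman, C. Guzm\'an, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.
\bibitem{BFTT} R. Bassily, V. Feldman, K. Talwar, and A. Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.
\bibitem{BST} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
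\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{CMS} K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12:1069--1109, 2011.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.
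\bibitem{JT} P. Jain and A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. In \emph{ICML}, 2014.
\bibitem{LFBG} B. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. In \emph{ICLR}, 2022.
\bibitem{LLL} Y. T. Lee, D. Liu, and Z. Lu. The power of sampling: Dimension-free risk bounds in private ERM. arXiv:2105.13637.
\bibitem{Li} X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, and A. Thakurta. When does differentially private learning not suffer in high dimensions? In \emph{NeurIPS}, 2022.
\bibitem{MMZ} Y.-A. Ma, T. V. Marinov, and T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836, 2022.
\bibitem{SSTT} S. Song, T. Steinke, O. Thakkar, and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. In \emph{AISTATS}, 2021.
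\bibitem{SU} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6:587--600, 1996.
\bibitem{TTZ} K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.
\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
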